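# Limit Points of Misspecified Learning with a Continuum of Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the limit actions of a misspecified Bayesian agent who chooses from a continuum of actions, in smooth concave problems where every action identifies the agent's parameter. Let $\lambda$ be the largest real part of an eigenvalue of the feedback from beliefs, through actions, to the best-fitting parameter. A regular, nondegenerate interior Berk-Nash equilibrium is a limit action if and only if $\lambda<1$ and it is either uniform or *shielded*. Shielding requires $\lambda>1/2$, so strong feedback overturns the uniformity requirement known from finite problems. The characterization is the same for every prior with a positive Lipschitz density, every discount factor, and every optimal policy. With finitely many actions and common supports, every uniformly strict equilibrium is a limit action if the parameter is identified or if the agent is sufficiently patient.

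Keywords: Misspecified learning, Berk-Nash equilibrium, continuous actions, slow learning

## 1 Introduction

Which Berk-Nash equilibria can a misspecified Bayesian agent end up playing? For finitely many actions, Fudenberg, Lanzani, and Strack (2021), henceforth FLS, show that a limit action must be *uniform*: it has to be justified under each of the outcome distributions that fit its data best. They also give three classes of problems in which suitably strict equilibria are reached with positive probability. They leave open the case of infinitely many actions, which includes the usual models of prices, quantities, and effort.

We give a necessary and sufficient condition for that case. We assume smooth primitives, concave payoffs, a prior with a positive Lipschitz density, and a model that each action identifies. Actions and parameters may be multidimensional, and the agent may be forward-looking. The condition depends on the derivative of the map that sends a parameter to the best fit for the data generated by its best reply. Write $\lambda$ for the largest real part of an eigenvalue of this derivative.

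Theorem 1 gives necessary conditions. A regular interior equilibrium is never a limit action if $\lambda>1$. If $\lambda\le 1/2$, it can be one only if it is uniform. For $1/2<\lambda<1$ there is, apart from degenerate cases, exactly one other possibility: the equilibrium is *shielded*, meaning that an approach along the leading eigenvector puts every competing best fit at a disadvantage.

The number $1/2$ comes from a race. Sampling noise moves the log likelihood ratio of two equally good fits by order $\sqrt t$, which is the force behind the theorem of FLS. With a continuum of actions, play can approach its limit without reaching it. When $\lambda>1/2$, the remaining gap has order $t^{\lambda-1}$, so it contributes order $t^\lambda$ to the log likelihood ratio. The agent's own slow convergence can then keep a rival explanation discredited forever, although the rival fits the limiting data equally well.

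Theorem 2 is the converse. If $\lambda<1$, every regular equilibrium that is uniform or shielded is a limit action, whatever the prior density, discount factor, and optimal policy. Hence none of these affects whether a regular, nondegenerate equilibrium can be learned. To show that the equilibrium can be reached, we run the agent's policy against a fictitious data generating process under which the desired belief must emerge. Every finite history of that process also has positive probability under the truth.

Theorem 3 applies this idea to locally constant best replies, including the finite problems of FLS. With common supports, identification alone makes every uniformly strict equilibrium a limit action from every prior. For a given prior and finitely many actions, enough patience can replace identification.

### 1.1 Related Work

Berk (1966) describes misspecified posteriors under exogenous data, and Esponda and Pouzo (2016) introduce Berk-Nash equilibrium. Our questions, and the use of a central limit theorem and a zero-one law to exclude non-uniform equilibria, come from FLS.

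Esponda, Pouzo, and Yamamoto (2021) approximate action frequencies by a differential inclusion. Such an approximation discards log likelihood differences of order $o(t)$, which are decisive here. Bohren and Hauser (2021) and Frick, Iijima, and Ishii (2023) give stability and convergence conditions based on comparisons of fit. Heidhues, Kőszegi, and Strack (2018, 2021) study continuous actions with a scalar fundamental, and the second paper distinguishes stable from unstable equilibria in a normal model. Murooka and Yamamoto (2021) study several players. To our knowledge, no earlier paper determines when a non-uniform equilibrium is a limit of continuous actions.

Recent work treats the complementary case in which best fits are observationally equivalent. Jin (2026) refines FLS by selecting among such fits when actions are finite. Kaji, Kandori, and Yamamoto (2026a,b) establish incomplete learning in a correctly specified regression with continuous actions. Their second paper approximates optimal policies up to a quadratic error in that Gaussian setting, and our Lemma 2 plays a similar role.

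The condition $\lambda<1$ is the expectational stability condition of least squares learning (Marcet and Sargent, 1989; Evans and Honkapohja, 2001). That convergence slows beyond $1/2$ is known for urns and for adaptive learning (Athreya and Karlin, 1968; Marcet and Sargent, 1995; Christiano, Eichenbaum, and Johannsen, 2024). What is new is that this change of speed changes the set of limit points. Avoidance of unstable points and convergence to attainable attractors are classical in stochastic approximation (Pemantle, 1990; Benaïm, 1999). We prove the versions we need directly, because our state is an entire posterior and the optimal policy need not be continuous.

## 2 The Model

**Actions and Outcomes.** In each period $t=1,2,\dots$ the agent chooses $a_t$ from a compact convex set $A\subset\mathbb R^k$ with nonempty interior. An outcome $y_t$ is drawn from a finite set $Y$ with probabilities $p^*(\cdot|a_t)$, and the agent receives $u(a_t,y_t)$.

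**Subjective Beliefs.** The agent considers distributions $p_\theta(\cdot|a)$ indexed by $\theta\in\Theta$, where $\Theta\subset\mathbb R^d$ is a finite union of compact convex sets with nonempty interior. None of these distributions need equal $p^*$. The prior is $\mu_0$, and $\mu_t$ is the Bayesian posterior after $t$ periods. Write $U(a,\theta)=\sum_y p_\theta(y|a)u(a,y)$ and $U(a,\nu)=\int U(a,\theta)\,d\nu(\theta)$.

Except in Section 5, we maintain the following.

**Assumption 1.**

(i) The functions $u$, $p^*$, and $p_\theta$ are smooth on a neighborhood of $A\times\Theta$, and all outcome probabilities are positive.

(ii) The Hessian of $U$ in $a$ is negative definite on $A\times\Theta$.

(iii) The prior has a positive Lipschitz density on $\Theta$.

(iv) For each $a$, the map $\theta\mapsto p_\theta(\cdot|a)$ is one-to-one on $\Theta$ and has an injective derivative.

Part (iv) is the identification assumption. It allows several parameters to fit the truth equally well.

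**Behavior.** The agent has a discount factor $\beta\in[0,1)$ and follows a pure policy that maximizes subjective expected discounted utility after every history. The unique myopic best reply to $\nu$ is $b(\nu)$, and $b(\theta)$ is the best reply to the point mass $\delta_\theta$.

## 3 Limit Points and Feedback

Let $K(a,\theta)$ be the Kullback-Leibler divergence of $p_\theta(\cdot|a)$ from the truth,
$$K(a,\theta)=\sum_y p^*(y|a)\log\frac{p^*(y|a)}{p_\theta(y|a)},$$
and let $\hat\Theta(a)$ be its set of minimizers. An action $a$ is a *limit action* if $a_t\to a$ with positive objective probability.

**Definition 1.** Action $a$ is a *Berk-Nash equilibrium* (BN-E) if $a=b(\nu)$ for some belief $\nu$ on $\hat\Theta(a)$. A minimizer $\theta\in\hat\Theta(a)$ is an *anchor* of $a$ if $b(\theta)=a$, and a *rival* otherwise. A BN-E is *uniform* if it has no rival.

Under Assumption 1(iv), this is the uniformity notion of FLS.

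**Definition 2.** A BN-E $a^*$ is *regular* if it is interior to $A$, it has exactly one anchor $\theta^*$, this anchor is interior to $\Theta$, and $H=\nabla^2_\theta K(a^*,\theta^*)$ is positive definite.

The rivals are unrestricted. There may be infinitely many, and they may lie on the boundary of $\Theta$.

Near a regular BN-E, the implicit function theorem makes $\theta\mapsto b(\theta)$ smooth. It also gives a smooth local minimizer $\vartheta(a)$ of $K(a,\cdot)$ with $\vartheta(a^*)=\theta^*$. Define
$$G=Db(\theta^*),\qquad J=D\vartheta(a^*)\,G,\qquad \lambda=\max\{\operatorname{Re}\omega:\omega\text{ is an eigenvalue of }J\}.$$
We call $J$ the *feedback matrix*. For each $\theta$, define the row vector
$$h(\theta)=\big[\nabla_aK(a^*,\theta)-\nabla_aK(a^*,\theta^*)\big]^{\top}G .$$
If the agent best replies to $\theta^*+x$, a rival $\theta$ fits the resulting data worse than the anchor by about $h(\theta)x$.

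**Definition 3.** A regular, non-uniform BN-E is *shielded* if

(i) $\lambda>1/2$, and $\lambda$ is a simple eigenvalue of $J$ and the only eigenvalue with that real part;

(ii) it has an eigenvector $v$ with $h(\theta)v>0$ for every rival $\theta$.

**Definition 4.** A regular BN-E is *nondegenerate* if $\lambda\ne1$ and the following holds whenever it has a rival and $1/2<\lambda<1$: the eigenvalues with real part $\lambda$ are one simple real eigenvalue or one simple conjugate pair, and a corresponding eigenvector $v$ satisfies $h(\theta)v\neq0$ for every rival $\theta$.

**Theorem 1.** *Under Assumption 1, the following hold for every discount factor and optimal policy.*

*(i) Almost surely, if the actions converge, their limit has an anchor.*

*(ii) If a regular BN-E is a limit action, then $\lambda\le1$.*

*(iii) If a regular, non-uniform BN-E is a limit action, then $\lambda>1/2$. If it is also nondegenerate, it is shielded.*

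Part (i) excludes equilibria that can only be supported by a mixture of best fits. For the other parts, we first show that experimentation and the weight on rivals have negligible effects along a convergent path. The score at the anchor then follows an approximately linear recursion with matrix $J$. When $\lambda>1/2$, noise almost surely excites its leading mode. This makes convergence impossible if $\lambda>1$, and determines the direction of approach if $\lambda<1$. When $\lambda\le1/2$, the anchor's lead over a rival is approximately a centered normal variable, so the rival eventually overtakes it.

## 4 Sufficient Conditions for Convergence

**Definition 5.** An action is *positively attractive* if it is a limit action for every prior satisfying Assumption 1(iii), every discount factor, and every optimal policy.

**Theorem 2.** *Under Assumption 1, a regular BN-E with $\lambda<1$ that is uniform or shielded is positively attractive.*

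The proof constructs a fictitious outcome process that favors the anchor whichever action is taken, and that tends to $p^*(\cdot|a^*)$ as play converges to $a^*$. It also pushes the agent's estimate along the shielding eigenvector. After a long enough history of this kind, the true process carries on in the same direction with probability at least one half.

Theorems 1 and 2 together give the characterization.

**Corollary 1.** *Under Assumption 1, the following are equivalent for a regular, nondegenerate BN-E.*

*(i) It is a limit action for some prior, discount factor, and optimal policy.*

*(ii) It is positively attractive.*

*(iii) It has $\lambda<1$, and it is uniform or shielded.*

**Example 1** (Convergence to a non-uniform equilibrium). A retailer chooses a stock level $a\in[1/2,7/6]$, sees demands $y^1,y^2\in\{0,1\}$ from two segments, and receives $-(a-y^1-y^2)^2$. The retailer believes that the demands are independent and unaffected by stock, with means $\theta^1\in[1/10,9/10]$ and $\theta^2\in\{1/3,2/3\}$. We identify this parameter set with two disjoint intervals of $\mathbb R$. The demands are indeed independent, but their true means are
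$$\tfrac12+\lambda\left(a-\tfrac56\right)\quad\text{and}\quad\tfrac12-\left(a-\tfrac56\right),\qquad 0\le\lambda<1 .$$

For $a>5/6$, the best reply to the best fit is $5/6+\lambda(a-5/6)<a$. For $a<5/6$, it is $7/6+\lambda(a-5/6)>a$. So $5/6$ is the only BN-E. Its anchor is $(1/2,1/3)$, and it has the rival $(1/2,2/3)$, whose best reply is $7/6$. Here $J=\lambda$ and $h=2\log2$.

If $\lambda\le1/2$, the retailer's actions almost surely fail to converge. If $\lambda>1/2$, they converge to $5/6$ with positive probability. By contrast, on any finite grid containing $5/6$ and $7/6$, Theorem 1 of FLS rules out convergence to $5/6$ for every $\lambda$.

## 5 Locally Constant Best Replies

We now drop Assumption 1. Let $A$ be a compact metric space, possibly finite, let $Y$ be finite, and let $u$ be continuous. Let $\Theta$ be a set of continuous maps $p:A\to\Delta(Y)$ that is compact in the sup norm. The prior is any measure with support $\Theta$. We assume *common supports*: there is $c>0$ such that, for each $(a,y)$, either $p(y|a)\ge c$ for all $p\in\Theta\cup\{p^*\}$, or $p(y|a)=0$ for all of them. For finite $A$ this is Assumption 1(i) of FLS.

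An action $a$ is a *uniformly strict* BN-E if it is the unique myopic best reply to every belief on $\hat\Theta(a)$. Call it *locally strict* if it is the only optimal action, at the given discount factor, throughout some neighborhood of those beliefs. For finite $A$, uniformly strict implies locally strict.

An action $a'$ is *self-confirming for* $p\in\Theta$ if it is a myopic best reply to some belief on $\{p'\in\Theta:p'(\cdot|a')=p(\cdot|a')\}$.

**Theorem 3.** *In this setting:*

*(i) Suppose $a$ is locally strict and is the only self-confirming action for some $\hat p\in\hat\Theta(a)$. Then $a$ is a limit action for every prior and optimal policy.*

*(ii) Suppose $A$ is finite and $a$ is uniformly strict. For every prior there is $\bar\beta<1$ such that $a$ is a limit action under every optimal policy when $\beta\ge\bar\beta$.*

The second condition in (i) is automatic if every action identifies the model. This covers the subjectively exogenous and strongly supermodular problems of FLS, and in the latter it removes their restriction to extreme actions. Part (i) also confirms their conjecture about infinitely many actions for subjectively exogenous problems, where optimal play is myopic, and for myopic agents in all identified problems. Their Example 9 is consistent with this, because it violates common supports.

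## 6 Concluding Remarks

**The Role of Ties.** As in FLS, a tie between an anchor and a rival is a knife-edge event. Corollary 1 also covers the case without ties, where it says that a forward-looking Bayesian can converge to a regular, nondegenerate equilibrium exactly when it is expectationally stable.

**What Remains Open.** The characterization does not cover boundary actions or anchors, several anchors with the same best reply, degenerate equilibria, or models that a single action fails to identify. It says which limits have positive probability, and does not assert that play converges almost surely.

## A Appendix

Section A.1 collects general estimates, Section A.2 analyzes play near a regular BN-E, and Section A.3 proves the theorems.

### A.1 Preliminary Lemmas

Positive constants $c,C$ may change from line to line. They may depend on the primitives, the prior, $\beta$, and fixed exponents, but not on the date or history. Constants in almost sure $O(\cdot)$ statements may be random. The history up to $t$ generates $\mathcal F_t$. For a function $f$ of $\theta$, let $\|f\|$ be the maximum over $\Theta$ of $|f|$, $|\nabla f|$, and $|\nabla^2f|$.

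Fix a reference parameter $\theta_0$ and put
$$f_s(\theta)=\log\frac{p_\theta(y_s|a_s)}{p_{\theta_0}(y_s|a_s)},\qquad L_t=\sum_{s\le t}f_s,\qquad N_t=\sum_{s\le t}\big(f_s-\mathbb E[f_s|\mathcal F_{s-1}]\big).$$
The posterior is proportional to $e^{L_t}\mu_0$. The function $L_t$ is $Ct$-Lipschitz, and each ball of radius $1/t$ centered in $\Theta$ has prior mass at least $ct^{-d}$. Therefore
$$\int_{|\theta'-\theta|\le1/t}e^{L_t(\theta')}\,d\mu_0(\theta')\ge c\,t^{-d}e^{L_t(\theta)}\qquad\text{for all }\theta\in\Theta.\tag{1}$$

**Lemma 1.** *Let outcomes be drawn by any history-dependent rule, and define $N_t$ using that rule. For $\kappa>1/2$ and $T\ge1$,*
$$\mathbb E\Big[\sup_{t\ge T}(T/t)^{2\kappa}\|N_t-N_T\|^2\,\Big|\,\mathcal F_T\Big]\le CT .$$
*In particular, $\|N_t\|=O(t^\kappa)$ almost surely.*

*Proof.* Multiply each $f_s$ by a fixed smooth cutoff equal to one near $\Theta$. Then $N_t$ is a martingale with bounded increments in a Sobolev Hilbert space of order greater than $2+d/2$, whose norm dominates a multiple of $\|\cdot\|$. By Doob's inequality, the dates $2^jT\le t<2^{j+1}T$ contribute at most $C2^{j(1-2\kappa)}T$. Sum over $j$. ∎

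The next lemma controls experimentation without any smoothness of the value function.

**Lemma 2.** *If $a$ is optimal at belief $\nu$, then for every $\theta'\in\Theta$,*
$$|a-b(\theta')|\le C\Big|\int(\theta-\theta')\,d\nu\Big|+C\Big(\int|\theta-\theta'|^4d\nu\Big)^{1/2}.$$

*Proof.* Expectations in this proof are subjective. Let $m(\nu)=U(b(\nu),\nu)$, and let $\nu_n$ be the belief after $n$ periods of optimal play that starts with $a$. Playing $b(\nu)$ forever is feasible, so strong concavity gives
$$c|a-b(\nu)|^2\le m(\nu)-U(a,\nu)\le\sum_{n\ge1}\beta^n\big(\mathbb E\,m(\nu_n)-m(\nu)\big).$$

Put $b_n=b(\nu_n)$. Strong concavity and the first-order inequality for $b_n$ imply
$$m(\nu_{n+1})-U(b_n,\nu_{n+1})\le C\,|\nabla_aU(b_n,\nu_{n+1})-\nabla_aU(b_n,\nu_n)|^2 .$$
By Bayes' rule, the difference of gradients is the $\nu_n$-covariance of two Lipschitz functions of $\theta$, divided by a probability that is bounded away from zero. Its norm is thus at most $C\int|\theta-\theta'|^2d\nu_n$. Jensen's inequality and the martingale property of beliefs now yield
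$$\mathbb E\,m(\nu_{n+1})-\mathbb E\,m(\nu_n)\le C\int|\theta-\theta'|^4d\nu .$$
Since $\sum n\beta^n<\infty$, this bounds $|a-b(\nu)|$ as required. Finally, strong concavity gives
$$|b(\nu)-b(\theta')|\le C\,|\nabla_aU(b(\theta'),\nu)-\nabla_aU(b(\theta'),\theta')|,$$
and a Taylor expansion in $\theta$ completes the proof. ∎

**Lemma 3.** *Almost surely, if $a_t$ converges to some $a$, every weak limit point of $(\mu_t)$ is supported on anchors of $a$.*

*Proof.* By Lemma 1, $L_t/t\to K(a,\theta_0)-K(a,\cdot)$ uniformly. Hence every limit point is supported on $\hat\Theta(a)$.

Take $y\in Y$ and a set $V$ from a countable base of $\Delta(\Theta)$. By the conditional Borel-Cantelli lemma, almost surely, if $\mu_t\in V$ infinitely often, then infinitely often $\mu_t\in V$ and $y_{t+1}=y$. Bayes' rule is continuous, so the closed set of limit points is preserved by updating on $(a,y)$, for every $y$.

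Let $\theta$ be in the support of a limit point. Update that belief along an outcome sequence whose frequencies converge to $p_\theta(\cdot|a)$. By identification the updates converge to $\delta_\theta$, so $\delta_\theta$ is a limit point too. Lemma 2 then gives $a=b(\theta)$. ∎

### A.2 Dynamics Near a Regular Equilibrium

Fix a regular BN-E. Translate coordinates so that $a^*=0$ and $\theta^*=\theta_0=0$, and let $\mathcal E=\{a_t\to0\}$. With $R(a,\theta)=K(a,\theta)-K(a,0)$, the objective law gives
$$L_t=-\sum_{s\le t}R(a_s,\cdot)+N_t.\tag{2}$$

Let $K_0(a,\theta)$ be defined like $K(a,\theta)$, with $p_0$ in place of $p^*$. By Assumption 1(iv) and regularity, there is a closed ball $B\subset\operatorname{int}\Theta$ around $0$ on which $K(0,\cdot)$ and all the functions $K_0(a,\cdot)$ are uniformly strongly convex. The rivals form a compact set disjoint from $B$. Define
$$X_t=H^{-1}\nabla L_t(0),\qquad w_t=\mu_t(\Theta\setminus B),\qquad \rho_t=\|L_t/t+R(0,\cdot)\|,$$
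$$\varepsilon_t=\rho_t|X_t|/t+1/t+\sqrt{w_t}.$$
Note that $|X_t|/t\le C\rho_t$.

Let $\sigma(a,y)=\nabla_\theta\log p_\theta(y|a)|_{\theta=0}$. For each $a$, these vectors span $\mathbb R^d$ and have mean zero under $p_0(\cdot|a)$, so their affine hull is $\mathbb R^d$. Consequently the bounded martingale differences $\xi_t=H^{-1}\nabla(N_t-N_{t-1})(0)$ have uniformly positive definite conditional covariances. Moreover,
$$X_{t+1}-X_t=F(a_{t+1})+\xi_{t+1},\qquad F(a)=-H^{-1}\nabla_\theta K(a,0),\tag{3}$$
with $F(0)=0$ and $DF(0)G=J$. Writing $x^J=\exp(J\log x)$, define $e_{t+1}$ for $t\geq 1$ by
$$X_{t+1}=(1+1/t)^JX_t+\xi_{t+1}+e_{t+1}.\tag{4}$$

**Lemma 4.** *There is $\bar\rho>0$ such that, for all large $t$, if $\rho_t\le\bar\rho$, then $\max_BL_t\le C|X_t|^2/t$ and*
$$|a_{t+1}-GX_t/t|+|a_{t+1}|^2+|e_{t+1}|\le C\varepsilon_t.\tag{5}$$
*Consider two such histories of length $t$, on both of which $\rho_t$ and $|a_{t+1}|$ are at most $\eta\le\bar\rho$. Mark the second by a tilde and write $\Delta$ for differences between them. Then*
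$$|\Delta a_{t+1}-G\Delta X_t/t|+|\Delta e_{t+1}|\le C\big(\eta\|\Delta L_t\|/t+1/t+\sqrt{w_t}+\sqrt{\tilde w_t}\big).\tag{6}$$

*Proof.* For small $\bar\rho$, the function $z=L_t/t$ is uniformly strongly concave on $B$ and has bounded third derivatives. Its maximizer $\hat\theta$ on $B$ satisfies $|\hat\theta|\le C|X_t|/t$, so it lies within half the radius of $B$. The bound on $\max_BL_t$ follows.

On $B$, the function $\exp\{t(z(\hat\theta+x)-z(\hat\theta))\}$ lies between $e^{-Ct|x|^2}$ and $e^{-ct|x|^2}$. After multiplication by the prior density, its values at $x$ and $-x$ differ by at most $C(|x|+t|x|^3)e^{-ct|x|^2}$, for $|x|$ up to half the radius of $B$. Larger $x$ contribute exponentially little. So the posterior conditional on $B$ has mean $\hat\theta+O(1/t)$ and fourth moment $O(1/t^2)$ about $\hat\theta$. Lemma 2 gives
$$a_{t+1}=b(\hat\theta)+O(1/t+\sqrt{w_t}).$$

The first-order condition $\nabla z(\hat\theta)=0$ gives $\hat\theta=(I+O(\rho_t))X_t/t$. Expand $b$ and $F$ at zero, and use $(1+1/t)^J=I+J/t+O(t^{-2})$. This proves (5).

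For two histories, subtracting the first-order conditions gives
$$(H+O(\eta))\Delta\hat\theta=\nabla\Delta z(0)+O(\eta\|\Delta z\|).$$
Hence $\Delta\hat\theta=\Delta X_t/t+O(\eta\|\Delta z\|)$. On the relevant segments, $Db$ and $DF$ are within $O(\eta)$ of their values at zero. This proves (6). ∎

The following is a discrete form of the standard Lyapunov-Perron formula.

**Lemma 5.** *Suppose $\kappa>0$ is not the real part of an eigenvalue of $J$. Let $\Pi$ be the spectral projection for the eigenvalues with real part above $\kappa$. Suppose that for all $t\ge T$,*
$$x_{t+1}=(1+1/t)^Jx_t+g_{t+1},\qquad\Big|\sum_{T<s\le t}g_s\Big|\le M(t/T)^\kappa .$$
*Then $Z(g)=\sum_{s>T}(T/s)^J\Pi g_s$ converges, $|Z(g)|\le CM$, and*
$$\big|x_t-(t/T)^J(x_T+Z(g))\big|\le CM(t/T)^\kappa .$$

*Proof.* The last difference equals
$$\sum_{T<s\le t}(t/s)^J(I-\Pi)g_s-\sum_{s>t}(t/s)^J\Pi g_s .$$
For some $\alpha>0$, each kernel has norm at most $C(t/s)^\kappa\min\{t/s,s/t\}^\alpha$ on its range. Its successive differences in $s$ obey the same bound divided by $s$. Summation by parts proves convergence and bounds both sums by $CM(t/T)^\kappa$. The second sum at $t=T$ is $Z(g)$. ∎

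**Lemma 6.** *Almost surely on $\mathcal E$, $\rho_t\to0$ and $\sum_t\sqrt{w_t}<\infty$. If $\max\{\lambda,1/2\}<\kappa<1$, then also*
$$X_t=O(t^\kappa),\qquad\sum_{s\le t}|a_s|=O(t^\kappa),\qquad\sum_{s\le t}\varepsilon_s=O(t^{2\kappa-1}).$$

*Proof.* By (2),
$$t\rho_t\le C\sum_{s\le t}|a_s|+\|N_t\|,\tag{7}$$
so $\rho_t\to0$ on $\mathcal E$. By Lemma 3, $\mu_t\to\delta_0$ there.

For a rival $\theta$, the ratio $p_\theta(y|0)/p_0(y|0)$ is not constant, and its logarithm has mean zero under $p^*(\cdot|0)$. Its square root therefore has mean greater than one. By continuity, there are a neighborhood $V$ of $\theta$ and $\alpha>0$ such that
$$\mathbb E\big[\sqrt{\mu_{t+1}(V)}\,\big|\,\mathcal F_t\big]\ge(1+\alpha)\sqrt{\mu_t(V)}$$
whenever $(a_{t+1},\mu_t)$ lies in a small neighborhood of $(0,\delta_0)$. Let $\tau$ be the first $t\geq T$ at which it does not. Since $\mu_t(V)\le1$, telescoping gives $\mathbb E\sum_{T\le t<\tau}\sqrt{\mu_t(V)}\le1/\alpha$. On $\mathcal E$ we have $\tau=\infty$ for some $T$, so $\sum_t\sqrt{\mu_t(V)}<\infty$.

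Finitely many such $V$ cover the rivals. On the rest of $\Theta\setminus B$, the function $R(0,\cdot)$ is bounded away from zero, so the posterior mass there decays exponentially by (1). Thus $\sum\sqrt{w_t}<\infty$.

For the rates, choose an inner product with $\langle x,Jx\rangle\le\kappa'|x|^2$, where $0<\kappa'<\kappa$, and fix $\kappa''\in(\kappa',\kappa)$. Put $\bar X_t=X_t-\sum_{s\le t}\xi_s$. By (4), (5), and Lemma 1, eventually
$$|\bar X_{t+1}|\le(1+\kappa''/t)|\bar X_t|+O(t^{\kappa-1}+\sqrt{w_t}).$$
Iterating gives $\bar X_t=O(t^\kappa)$, and hence $X_t=O(t^\kappa)$. The other two bounds follow from (5) and (7). ∎

The next lemma shows that convergence cannot be faster than the leading eigenvalue permits.

**Lemma 7.** *If $1/2<\kappa<\lambda$, then $\mathcal E'=\mathcal E\cap\{\sum_{s\le t}|a_s|=O(t^\kappa)\}$ has probability zero.*

*Proof.* Increase $\kappa$, if necessary, so that Lemma 5 applies. Let $\varphi$ be a complex left eigenvector of $J$ whose eigenvalue $\omega$ has real part $\lambda$. Define
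$$\zeta_T=T^{-1/2}\sum_{s>T}(T/s)^\omega\varphi\,\xi_s .$$
Given $\mathcal F_T$, this variable has mean zero, second absolute moment at least $c$, and fourth absolute moment at most $C$, by Burkholder's inequality. By the Paley-Zygmund inequality, there is $\alpha>0$ such that two independent continuations of any history satisfy $|\Delta\zeta_T|\ge\alpha$ with probability at least $\alpha$.

By Lemma 1, there is $M\ge1$, independent of $T$, such that
$$\|N_t-N_T\|\le M\sqrt T(t/T)^\kappa\quad\text{for all }t\ge T\tag{8}$$
with conditional probability at least $1-\alpha/8$.

Suppose $\mathcal E'$ has positive probability, and fix a small $\eta>0$. By Lemma 6 and Lévy's zero-one law, there are arbitrarily large $T$ and histories of length $T$ after which the following holds with probability at least $1-\alpha/8$: the event $\mathcal E'$ occurs, $\rho_t$ and $|a_t|$ are at most $\eta$ for all $t\ge T$, and $\sum_{t\ge T}\sqrt{w_t}\le1$. We can therefore pick two continuations that both have these properties, both satisfy (8), and have $|\Delta\zeta_T|\ge\alpha$.

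Let $S$ and $S_X$ be the suprema over $t\ge T$ of $\|\Delta L_t\|$ and $|\Delta X_t|$, each divided by $\sqrt T(t/T)^\kappa$. They are finite by (2), (8), and the definition of $\mathcal E'$. The constants below do not depend on $\eta$ or $T$. Equations (2), (6), and (8) give
$$S\le C(S_X+\eta S+M),\qquad\sum_{T<s\le t}|\Delta e_s|\le C(\eta S\sqrt T+1)(t/T)^\kappa .$$

Apply Lemma 5 to $\Delta X$, with $g=\Delta\xi+\Delta e$ and $\Delta X_T=0$. If $Z(g)$ were nonzero, $(t/T)^JZ(g)$ would grow faster than $t^\kappa$. Since $\Delta X_t=O(t^\kappa)$, we have $Z(g)=0$. The lemma then gives $S_X\le C(M+\eta S)$, so $S\le CM$ when $\eta$ is small. Finally,
$$\alpha\sqrt T\le|\varphi Z(\Delta\xi)|=|\varphi Z(\Delta e)|\le C(\eta M\sqrt T+1).$$
This is false for small $\eta$ and large $T$. ∎

### A.3 Proofs of the Theorems

**Proof of Theorem 1.** Part (i) follows from Lemma 3. Part (ii) follows from Lemma 7 with $\kappa=1$.

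For (iii), we may assume $\lambda<1$. We work on $\mathcal E$, outside a null set. Let $\theta$ be a rival and write $h=h(\theta)$. Since $w_t\to0$, inequality (1) and Lemma 4 imply that eventually
$$L_t(\theta)\le C\log t+C|X_t|^2/t .$$
By (5), $R(a_{s+1},\theta)=hX_s/s+O(\varepsilon_s)$. So (2) and Lemma 6 give
$$\Lambda_t:=\sum_{s<t}\frac{hX_s}{s}-N_t(\theta)\ge-O(t^\kappa)\qquad\text{for every }\kappa>\max\{2\lambda-1,0\}.\tag{9}$$
This holds for all rivals simultaneously.

*Case 1: $\lambda\le1/2$.* We show that $\mathcal E$ is null. Enlarge the probability space to carry i.i.d. draws $y_t^\circ$ from $p^*(\cdot|0)$, coupled so that $y^\circ_t\ne y_t$ with conditional probability at most $C|a_t|$. Define the mean-zero variables
$$\xi_t^\circ=H^{-1}\sigma(0,y_t^\circ),\qquad\ell_t^\circ=\log\frac{p_\theta(y^\circ_t|0)}{p_0(y^\circ_t|0)} .$$
The martingales $\sum_{s\le t}(\xi_s-\xi_s^\circ)$ and $N_t(\theta)-\sum_{s\le t}\ell^\circ_s$ have increments with conditional variance at most $C|a_t|$. By Lemma 6, $\sum_t|a_t|t^{-2/3}<\infty$ on $\mathcal E$. Martingale convergence and Kronecker's lemma show that both are $O(t^{1/3})$ there. The partial sums of $e_t$ are also $O(t^{1/3})$.

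Let $X_t^\circ=\sum_{j\le t}(t/j)^J\xi_j^\circ$. Choose $\kappa\in(1/3,1/2)$ above every real part of an eigenvalue that is less than $1/2$. Then $\Pi$ is the projection for the eigenvalues with real part $1/2$, and is zero if there are none. By Lemma 5,
$$X_t-X_t^\circ=t^J\Pi\zeta+O(t^\kappa)\tag{10}$$
for a random vector $\zeta$. The counterpart of $\Lambda_t$ is a sum of independent terms,
$$\Lambda_t^\circ=\sum_{s<t}\frac{hX_s^\circ}{s}-\sum_{j\le t}\ell_j^\circ=\sum_{j\le t}(r_{j,t}\,\xi_j^\circ-\ell_j^\circ),\qquad r_{j,t}=\sum_{s=j}^{t-1}\frac{h(s/j)^J}{s}.$$
Let $\Sigma_t$ be its standard deviation. We claim that
$$\Sigma_t\ge c\sqrt t\ \text{ for large }t,\qquad\max_j|r_{j,t}|=o(\Sigma_t),\qquad\Lambda_t-\Lambda_t^\circ=o(\Sigma_t)\ \text{ on }\mathcal E.\tag{11}$$

Suppose first that $h\Pi=0$. Then $\max_j|r_{j,t}|$ and $\Lambda_t-\Lambda_t^\circ$ are $O(t^\kappa)$. For $j\ge(1-\eta)t$ we have $|r_{j,t}|\le C\eta$, while $\ell_j^\circ$ has positive variance. Taking $\eta$ small proves (11).

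Suppose instead that $h\Pi\ne0$. The Jordan form gives, as $x\to\infty$,
$$h\,x^J=\sqrt x\,(\log x)^m\Big(\sum_n\varphi_nx^{i\tau_n}+o(1)\Big),$$
for an integer $m\ge0$, distinct real numbers $\tau_n$, and nonzero row vectors $\varphi_n$. By this and (10), $\max_j|r_{j,t}|$ and $\Lambda_t-\Lambda^\circ_t$ are $O(\sqrt t(\log t)^m)$. Comparing the sum with an integral shows that, uniformly for $t^{1/3}\le j\le t^{2/3}$ and $x=t/j$,
$$r_{j,t}=\sqrt x\,(\log x)^m\Big(\sum_n\frac{\varphi_nx^{i\tau_n}}{1/2+i\tau_n}+o(1)\Big).$$
A nonzero trigonometric polynomial in $\log x$ has positive mean square. Hence $\sum_j|r_{j,t}|^2\ge ct(\log t)^{2m+1}$. The covariance of $\xi_j^\circ$ is positive definite, so $\Sigma_t^2\ge c\sum_j|r_{j,t}|^2-Ct$. Again (11) follows.

By (11) and Lindeberg's theorem, $\Lambda^\circ_t/\Sigma_t$ converges in distribution to a standard normal. So $\{\liminf\Lambda_t^\circ/\Sigma_t\le-1\}$ has positive probability. It is a tail event of $(y_t^\circ)$, and thus has probability one. But (9) and (11) give $\liminf\Lambda_t^\circ/\Sigma_t\ge0$ on $\mathcal E$. Therefore $\mathcal E$ is null.

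*Case 2: $1/2<\lambda<1$, and the equilibrium is nondegenerate.* Let $\omega$ be a leading eigenvalue, with eigenvector $v$. Choose $\kappa<\lambda$ above $1/2$, above $2\lambda-1$, and above the real parts of all non-leading eigenvalues. By Lemmas 1 and 6, the partial sums of $\xi_t+e_t$ are $O(t^\kappa)$. Lemma 5 gives
$$X_t=\operatorname{Re}(\zeta t^\omega v)+O(t^\kappa)$$
for a random scalar $\zeta$, where $\zeta$ and $v$ are real if $\omega$ is. If $\zeta=0$, then (5) gives $\sum_{s\le t}|a_s|=O(t^\kappa)$. So $\zeta\ne0$ almost surely on $\mathcal E$, by Lemma 7. For every rival,
$$\Lambda_t=\operatorname{Re}\big(\zeta t^\omega h(\theta)v/\omega\big)+O(t^\kappa),\qquad h(\theta)v\ne0 .$$
If $\omega$ is not real, the phase of $t^\omega$ rotates forever in vanishing steps. Then $\liminf\Lambda_t/t^\lambda<0$, contrary to (9). So $\omega=\lambda$, and (9) forces $\zeta h(\theta)v>0$ for every rival. The eigenvector $\operatorname{sign}(\zeta)v$ shows that the equilibrium is shielded. ∎

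**Proof of Theorem 2.** If the equilibrium is shielded, put $\gamma=\lambda$ and let $v$ be the shielding eigenvector. If it is uniform, choose $\gamma\in(\max\{\lambda,1/2\},1)$ and put $v=0$. In both cases $1/2<\gamma<1$, $Jv=\gamma v$, and $|x^J|\le Cx^\gamma$ for $x\ge1$.

*Step 1: A favorable direction.* There are $c_0,\eta_0>0$ such that, for all small $x>0$,
$$|a-xGv|\le\eta_0x\quad\Longrightarrow\quad R(a,\theta)\ge c_0x\ \text{ for all }\theta\notin B.\tag{12}$$
Near the compact set of rivals, this follows from a Taylor expansion in $a$, because $R(0,\theta)\ge0$ and $h(\theta)v$ is bounded below by a positive constant. Elsewhere outside $B$, $R(0,\theta)$ is itself bounded away from zero.

*Step 2: Reaching a favorable history.* We claim that for every $\eta>0$ and all large $T$, the policy has a history of length $T$ with
$$\rho_T\le\eta,\qquad|X_T-T^\gamma v|\le\eta T^\gamma,\qquad L_T\le-T^\gamma\ \text{ outside }B.\tag{13}$$

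Put $x_t=t^{\gamma-1}$ and fix a large $M$. When the agent chooses $a$ at date $t$, let $\chi=\min\{1,M(|a|+x_t)\}$ and draw the outcome from
$$q=(1-\chi)\,p^*(\cdot|0)+\chi\,p_0(\cdot|a)+r .$$
Here $r\in\mathbb R^Y$ is the vector of least norm that sums to zero and makes $\sum_yq(y)\sigma(a,y)=\gamma x_tHv$. It exists because the scores affinely span $\mathbb R^d$. Their mean is $O(|a|)$ under $p^*(\cdot|0)$ and zero under $p_0(\cdot|a)$, so
$$|r|\le C\big((1-\chi)|a|+x_t\big)\le C(1/M+x_t),$$
with $C$ independent of $M$. Thus $q$ is a probability distribution for large $M$ and $t$. At the finitely many earlier dates, draw outcomes from $p^*$.

Under this fictitious law, the conditional mean of $f_t$ is
$$\bar f_t=-(1-\chi)R(0,\cdot)-\chi K_0(a,\cdot)+O\big((1-\chi)|a|+x_t\big),$$
with the error measured in $\|\cdot\|$. For large $M$ and $t$, this function is uniformly strongly concave on $B$. It vanishes at $0$ and has gradient $\gamma x_tHv$ there, so $\bar f_t(\theta)\le Cx_t-c|\theta|^2$ on $B$. Outside $B$, $R(0,\cdot)\ge0$ and identification bounds $K_0$ away from zero. Hence $\bar f_t\le-x_t$ outside $B$, again for large $M$ and $t$.

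These bounds hold whatever the agent does. Summing them and using Lemma 1, we find that almost surely under the fictitious law, for large $t$,
$$X_t=t^\gamma v+o(t^\gamma),\qquad L_t(\theta)\le Ct^\gamma-ct|\theta|^2\ \text{ on }B,\qquad L_t\le-t^\gamma\ \text{ outside }B .$$
By (1), $\mu_t\to\delta_0$, and by Lemma 2, $a_t\to0$. It follows that $\chi\to0$, $\|\bar f_t+R(0,\cdot)\|\to0$, and $\rho_t\to0$. This proves the claim. Each history in (13) has positive objective probability, since $p^*$ has full support.

*Step 3: Continuing under the truth.* Choose $\kappa\in(\max\{1/2,2\gamma-1\},\gamma)$ that is not the real part of an eigenvalue. Start from (13), with $\eta$ small and then $T$ large. By Lemma 1, with objective conditional probability at least $1/2$,
$$\|N_t-N_T\|\le t^\kappa\quad\text{for all }t\ge T .$$
On this event, we prove by induction that
$$|a_{t+1}-x_tGv|\le\eta_0x_t\quad\text{for all }t\ge T.\tag{14}$$
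The constants below do not depend on $\eta$ or $T$.

Suppose (14) holds at the dates $T,\dots,t-1$. Equations (2), (3), (12), and (13) give, for $T\le s\le t$,
$$L_s\le-cs^\gamma\ \text{ outside }B,\qquad|X_s|\le Cs^\gamma,\qquad\rho_s\le\eta T/s+Cs^{\gamma-1}.$$
So Lemma 4 applies, and (1) gives $w_s\le Cs^de^{-cs^\gamma}$. Therefore
$$\varepsilon_s\le C\big(\eta Ts^{\gamma-2}+s^{2\gamma-2}\big).$$
The partial sums of $\xi+e$ from $T+1$ to $s\le t$ are then at most $C(\eta T^\gamma+T^\kappa)(s/T)^\kappa$. Apply Lemma 5, setting the forcing to zero after date $t$. Together with (13), it yields
$$|X_t-t^\gamma v|\le C(\eta+T^{\kappa-\gamma})\,t^\gamma .$$
Also $\varepsilon_t\le C(\eta+T^{\gamma-1})x_t$. By (5), inequality (14) holds at $t$ if $\eta$ is small and $T$ is large.

Thus $a_t\to0$ with positive probability. The prior, discount factor, and optimal policy were arbitrary. ∎

**Proof of Theorem 3.** Let $\Theta_\epsilon=\{p\in\Theta:K(a,p)<\min_\Theta K(a,\cdot)+\epsilon\}$. Call $\epsilon>0$ *admissible* if $a$ is the only optimal action whenever the belief gives $\Theta_\epsilon$ probability close enough to one. By compactness, local strictness implies that some $\epsilon$ is admissible.

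In the setting of (ii), choose $\epsilon$ so that $a$ is the unique best reply to every model in the closure of $\Theta_\epsilon$. This $\epsilon$ is admissible for every $\beta$, because $A$ is finite and the optimal action correspondence has a closed graph.

Suppose $a$ is played forever. By the strong law of large numbers, the log likelihood ratio of a model outside $\Theta_\epsilon$ to one in $\Theta_{\epsilon/2}$ is almost surely bounded above, uniformly over dates and models. Some constant bounds it with probability at least $1/2$. So once the belief in $\Theta_{\epsilon/2}$ is close enough to one, the agent plays $a$ forever with probability at least $1/2$. By common supports, it now suffices to show that $\mu_t(\Theta_{\epsilon/2})\to1$ with positive *subjective* probability.

Draw $p$ from the prior and generate outcomes from $p$. We use the following fact from the theory of correctly specified learning (Easley and Kiefer, 1988). Almost surely, $\mu_t$ converges to some $\mu_\infty$. Moreover, every accumulation point $a'$ of the actions is optimal and myopically optimal at $\mu_\infty$, and $\mu_\infty$ is supported on the models that agree with $p$ at $a'$.

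To see this, note that posterior means of continuous functions are bounded martingales, so their conditional variances vanish. Applying this to a countable dense set of functions shows that $a'$ is uninformative at $\mu_\infty$. It is optimal there by the closed graph property, and an uninformative optimal action is myopically optimal. Finally, $p\in\operatorname{supp}\mu_\infty$ almost surely, because $\mu_\infty$ is the conditional law of $p$.

(i) If $p$ is close enough to $\hat p$, every model that agrees with $p$ at an action self-confirming for $p$ lies in $\Theta_{\epsilon/2}$. Otherwise, compactness would give an action that is self-confirming for $\hat p$, and a model outside $\Theta_{\epsilon/2}$ that agrees with $\hat p$ at that action. The action must be $a$, so this model would belong to $\hat\Theta(a)$, a contradiction.

Neighborhoods of $\hat p$ have positive prior mass. Hence $\mu_\infty(\Theta_{\epsilon/2})=1$ with positive subjective probability. Since $\Theta_{\epsilon/2}$ is open, $\mu_t(\Theta_{\epsilon/2})\to1$ on that event.

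(ii) Let $W_\beta$ be the value function, normalized by $1-\beta$. It is convex and continuous, so $\mathbb E\,W_\beta(\mu_\infty)\ge W_\beta(\mu_0)$. For every action $a'$ played infinitely often, $W_\beta(\mu_\infty)=U(a',p)$.

The agent can sample each action many times and then choose the best one. Therefore $W_\beta(\mu_0)\to\int\max_{a'}U(a',p)\,d\mu_0(p)$ as $\beta\to1$. The set $\Theta_{\epsilon/2}$ does not depend on $\beta$ and has positive prior mass, and on it every action other than $a$ loses a fixed amount. So for $\beta$ close to one, under every optimal policy, there is positive subjective probability that $p\in\Theta_{\epsilon/2}$ and $a$ is played infinitely often. On that event $\mu_\infty(\Theta_{\epsilon/2})=1$, which completes the proof. ∎
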